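\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\begin{center}
{\large\bf On a short proof of shrinkage dominance for balanced loss functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}

Marchand \& Strawderman (2019) gave conditions for a Baranchik-type estimator to
dominate $X$ under two concave balanced losses, when $X$ follows a scale mixture
of normals in $\mathbb{R}^d$. We give a short, self-contained proof of their main
theorem for $d\ge4$, with the same cut-off point. A single Gaussian smoothing
inequality replaces their lemmas on stochastic ordering and superharmonicity. It
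covers every shrinkage function allowed by the statement, whereas earlier proofs
require a concave one. The remaining case, the James-Stein estimator with $d=3$,
is false as stated. Our proof yields a corrected version with a best possible
constant. The theorem for their second loss follows along the way for all
$d\ge3$.

\section{Introduction}

A balanced loss (Zellner, 1994) charges an estimate $\delta$ both for its
distance to the parameter $\theta$ and for its distance to a target estimator.
With $X$ as the target and $0\le\omega<1$, Marchand \& Strawderman (2019),
hereafter MS, studied the losses
\begin{equation}\label{lossrho}
\omega\,\rho(\|\delta-X\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2)
\end{equation}
and
\begin{equation}\label{lossell}
\ell\left(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\right),
\end{equation}
for scale mixtures of normals and completely monotone $\rho'$ and $\ell'$. Their
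main result, Theorem 3.3, gives a range of shrinkage constants for which $X$ is
dominated under (\ref{lossrho}) by James-Stein estimators (part (a), $d\ge3$) and
by Baranchik-type estimators (part (b), $d\ge4$). Their Theorem 4.4 deals with
(\ref{lossell}). All numbering and comments refer to the arXiv version of April
2019.

Part of the analysis is classical. A tangent line bounds a concave loss by a
weighted squared error (Brandwein \& Strawderman, 1980). A completely monotone
weight turns one normal mixture into another (Kubokawa et al., 2015), to which
the argument of Strawderman (1974) applies. The difficulty specific to
(\ref{lossrho}) is that its first term does not carry the weight. MS handle this
with three lemmas and an appendix, which involve a stochastic ordering of mixing
laws, a monotone likelihood ratio argument, spherical means of superharmonic
functions and a Laplacian calculation. Hobbad et al.\ (2021) replace the
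stochastic ordering by a covariance inequality and reach general spherical models
and concave losses, with a cut-off point smaller by the factor $(d-2)/d$. Both
proofs depend on superharmonicity. To obtain it, both use concavity of the
shrinkage function, which is not a hypothesis of Theorem 3.3.

We use instead the following fact: for $d\ge4$, every Gaussian average of
$r^2(\|\cdot\|^2)/\|\cdot\|^2$ centered at $x$ is at most $r(\|x\|^2)/\|x\|^2$.
The earlier proofs bound $r^2$ by $r$ at the start. Keeping the square makes
superharmonicity unnecessary, and parts (a) and (b) then follow together in a few
lines. We prove all of Theorem 3.3 as stated, apart from the case $d=3$ of part
(a), which we disprove and correct.

Section 2 sets the notation and proves the classical bound for weighted squared
error. Section 3 contains the smoothing inequality, the main theorem (Theorem
\ref{main}) and the three-dimensional correction (Theorem \ref{three}). Loss
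(\ref{lossell}) is treated in Section 4, and the counterexample is in the
Appendix. No lemma of MS and no earlier dominance theorem is assumed.

\section{Preliminary results and the weighted squared-error loss case}

\subsection{Definitions and standard facts}

Throughout, $d\ge3$ and
\begin{equation}\label{model}
X=\theta+\sqrt V\,Z,\qquad Z\sim N_d(0,I_d),\qquad V>0\ \text{ independent of } Z .
\end{equation}
The Baranchik-type estimators are
\[
\delta_{a,r}(X)=X-a\,g(X),\qquad g(x)=h(x)\,x,\qquad h(x)=\frac{r(\|x\|^2)}{\|x\|^2},
\]
where $a>0$ and, on $(0,\infty)$,
\begin{equation}\label{conditions}
0\le r\le1,\quad r\not\equiv0,\quad r(t)\text{ is non-decreasing},\quad
r(t)/t\text{ is non-increasing}.
\end{equation}
The choice $r\equiv1$ gives the James-Stein estimators. Conditions
(\ref{conditions}) force $r$ to be positive and locally Lipschitz, with
$0\le r'(t)\le1/t$ a.e. Hence
\begin{equation}\label{gh}
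\|g\|^2\le h,\qquad
\operatorname{div}g(x)=(d-2)h(x)+2r'(\|x\|^2)\ge(d-2)h(x)\quad\text{a.e.}
\end{equation}
For fixed $\theta$, we set
\[
H(w)=\E\,h(\theta+\sqrt w\,Z),\qquad w>0 .
\]
We write $\Delta(\theta)$ for the expected difference between the loss of the
estimator under study and that of $X$. As usual, $X$ is understood to have finite
risk, so that $\Delta(\theta)<0$ for all $\theta$ implies dominance.

We use the strong Markov property of Brownian motion and four other textbook
facts.
\begin{enumerate}
\item[{\bf (i)}] \emph{Bernstein's theorem} (Feller, 1971, XIII.4). If $q$ is
completely monotone, i.e., $(-1)^kq^{(k)}\ge0$ on $(0,\infty)$ for all $k\ge0$,
then $q(t)=\int e^{-st/2}\,\nu(ds)$ for a measure $\nu$ on $[0,\infty)$.

\item[{\bf (ii)}] \emph{Stein's identity} (Stein, 1981). If
$Y\sim N_d(\theta,wI_d)$ and $g$ is weakly differentiable with
$\E|\partial_ig_i(Y)|<\infty$ for all $i$, then
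$\E\,(Y-\theta)^\top g(Y)=w\,\E\operatorname{div}g(Y)$. Our $g$ qualifies, since
it is locally Lipschitz off the origin, its partial derivatives are
$O(\|x\|^{-2})$, and $d\ge3$.

\item[{\bf (iii)}] \emph{The covariance inequality.} If $f_1,f_2\ge0$ are
monotone in the same direction, then $\E f_1(U)f_2(U)\ge\E f_1(U)\,\E f_2(U)$.
The inequality is reversed for opposite directions.

\item[{\bf (iv)}] \emph{The Poisson representation.} The law $\chi^2_d(\lambda)$
is that of $\chi^2_{d+2N}$ with $N\sim\text{Poisson}(\lambda/2)$. In particular,
it increases stochastically with $\lambda$.
\end{enumerate}

\subsection{Weighted squared-error loss}

Let $q>0$ be completely monotone, and put
\begin{equation}\label{KJ}
Q=q(\|X-\theta\|^2),\qquad K=\E\,Q,\qquad J=\E\,\frac{Q}{\|X-\theta\|^2},\qquad
M=\E\,Q\,h(X).
\end{equation}
The constants $K$ and $J$ are free of $\theta$, and we suppose here that they are
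finite. Multiplying the $N_d(\theta,vI_d)$ density by $e^{-s\|x-\theta\|^2/2}$
gives a multiple of a normal density with smaller variance. Thus, by {\bf (i)},
for $\psi\ge0$,
\begin{equation}\label{tilt}
\E\{Q\,\psi(X)\mid V=v\}=\int(1+sv)^{-d/2}\;
\E\,\psi\Big(\theta+\sqrt{\tfrac{v}{1+sv}}\;Z\Big)\,\nu(ds).
\end{equation}
Averaging over $v$ gives $\E\,Q\psi(X)=K\,\E\,\psi(\theta+\sqrt W Z)$ for a
positive random variable $W$, independent of $Z$. In particular,
\begin{equation}\label{JW}
J=\frac{K\,\E(W^{-1})}{d-2},\qquad M=K\,\E\,H(W).
\end{equation}
The next lemma is Strawderman's (1974) argument, in the weighted form used by
Kubokawa et al.\ (2015).

\begin{lemma}\label{weighted}
Let $D=\|\delta_{a,r}(X)-\theta\|^2-\|X-\theta\|^2$, with $r$ as in
(\ref{conditions}). Then $0<M<\infty$ and
\[
\E\,QD\le aM\,(a-2K/J).
\]
\end{lemma}

\noindent{\bf Proof.} We have $wH(w)=\E\{r(wU)/U\}$ with
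$U\sim\chi^2_d(\|\theta\|^2/w)$. The ratio $r(wu)/u$ is non-decreasing in $w$ and
non-increasing in $u$. So, by {\bf (iv)}, $wH(w)$ is non-decreasing, with values
in $(0,1/(d-2)]$. This gives $0<M\le J$. By Cauchy-Schwarz, it also gives
$\E\,Q|(X-\theta)^\top g(X)|\le K\,\E\sqrt{d\,WH(W)}<\infty$. Now {\bf (ii)} and
(\ref{gh}), followed by {\bf (iii)} and (\ref{JW}), yield
\[
\E\,Q\,(X-\theta)^\top g(X)\ \ge\ (d-2)K\,\E\,WH(W)\ \ge\
(d-2)K\,\frac{\E\,H(W)}{\E(W^{-1})}\ =\ \frac{KM}{J}.
\]
It remains to note that $D\le a^2h(X)-2a(X-\theta)^\top g(X)$. \qed

\section{Risk analysis for loss
$\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$}

\subsection*{A. The loss function}

The hypotheses on $\rho$ are those of MS.

\begin{assumption}\label{arho}
The derivative $\rho'$ is completely monotone, $\rho(0)=0$, and
$0<\rho'(0)<\infty$.
\end{assumption}

In this section we take $q=\rho'$ in (\ref{KJ}), so that $0<K\le\rho'(0)$. If
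$J=\infty$, the ranges for $a$ below are empty. We may therefore assume that
$J<\infty$.

\subsection*{B. A smoothing inequality}

\begin{lemma}\label{smoothing}
Let $d\ge4$ and let $r$ satisfy (\ref{conditions}). For all $x\ne0$ and $v\ge0$,
\[
\E\,\|g(x+\sqrt v\,Z)\|^2\le h(x).
\]
\end{lemma}

\noindent{\bf Proof.} The case $v=0$ is in (\ref{gh}). Let $v>0$, $t=\|x\|^2$ and
$c=h(x)=r(t)/t$. Let $B$ be a Brownian motion in $\mathbb{R}^4$ with
$\|B_0\|^2=t$, and put $S=\|B_v\|^2$. We first show that
\begin{equation}\label{half}
\E\,\frac1S\le\frac1t,\qquad\text{and}\qquad
\E\,\frac{\I(S>y)}{S}\le\frac1{2y}\quad\text{for }y\ge t .
\end{equation}
For $y\ge0$, let $N,N'$ be independent Poisson variables with means $t/(2v)$ and
$y/(2v)$. By {\bf (iv)},
\begin{align*}
\E\,\frac{\I(S>y)}{S}
&=\sum_{k\ge0}\frac{\PP(N=k)}{2v(k+1)}\int_{y/(2v)}^\infty\frac{u^ke^{-u}}{k!}\,du\\
&=\sum_{k\ge0}\frac{\PP(N=k+1)}{t}\;\PP(N'\le k)\ =\ \frac{\PP(N>N')}{t}.
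\end{align*}
Taking $y=0$ gives the first bound. For $y=t$, symmetry gives the second bound,
whatever the value of $v$. For $y>t$, the event $S>y$ requires $\|B\|^2$ to hit
$y$ before time $v$, and the strong Markov property at the hitting time reduces
the claim to the case $y=t$.

Since $\|x+\sqrt vZ\|^2$ is distributed as $S$ plus an independent
$v\chi^2_{d-4}$ variable (zero if $d=4$), it suffices to prove that
\[
\E\,\frac{r^2(S+z)}{S+z}\le c\qquad\text{for each fixed } z\ge0 .
\]
This is clear if $cz\ge1$, because $r\le1$. Otherwise, let
$p(y)=\max\{r(y+z)-cz,\,0\}$. By (\ref{conditions}), $p$ is non-decreasing,
$p\le1-cz$, and $p(y)\le cy$ for $y\ge t$. From
$p^2(S)\le p^2(t)+\int_t^\infty2p(y)p'(y)\,\I(S>y)\,dy$ and (\ref{half}),
\[
\E\,\frac{p^2(S)}{S}\ \le\ \frac{p^2(t)}{t}+\int_t^\infty\frac{p(y)}{y}\,p'(y)\,dy
\ \le\ c\,p(\infty)\ \le\ c-c^2z .
\]
The result follows since, by Cauchy-Schwarz,
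\[
\frac{r^2(S+z)}{S+z}\le\frac{\{p(S)+cz\}^2}{S+z}\le\frac{p^2(S)}{S}+c^2z .
\tag*{\qedsymbol}
\]

\begin{remark}\label{concave}
For concave $r$, the only case covered by the earlier proofs, the first
(classical) bound in (\ref{half}) is all that is needed. Take a supporting line
$r(y)\le\alpha+\beta y$ at $y=t$; it has $\alpha,\beta\ge0$. Then
\begin{equation}\label{oneline}
\E\,\|g(x+\sqrt vZ)\|^2\le\alpha\,\E\,\|x+\sqrt vZ\|^{-2}+\beta
\le\alpha/t+\beta=h(x).
\end{equation}
The rest of the proof serves the non-concave functions allowed by
(\ref{conditions}), such as $r(t)=(1+t^2)/(2+t^2)$. For this choice and $d=4$,
the Laplacian of $h$ is $4r''(\|x\|^2)$, which is positive near the origin, so
$h$ is not superharmonic. The device of expressing non-central chi-square tails
through two Poisson variables goes back to Johnson (1959).
\end{remark}

\subsection*{C. Dominance results}

The following is Theorem 3.3 of MS for $d\ge4$, their part (a) being the case
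$r\equiv1$. The two forms of the cut-off point agree by (\ref{JW}).

\begin{theorem}\label{main}
Let $X$ follow (\ref{model}) with $d\ge4$, let $\rho$ satisfy Assumption
\ref{arho}, and let $r$ satisfy (\ref{conditions}). Then $\delta_{a,r}(X)$
dominates $X$ under loss (\ref{lossrho}) whenever
\begin{equation}\label{cutoff}
0<a<\frac{2(1-\omega)K^2}{J\,\{\omega\rho'(0)+(1-\omega)K\}}
=\frac{2(d-2)(1-\omega)K}{\E(W^{-1})\,\{\omega\rho'(0)+(1-\omega)K\}} .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} Fix $\theta$. The functions
\[
m(v)=\inf_{0<w\le v}H(w),\qquad \kappa(v)=\E(Q\mid V=v)=\E\,\rho'(v\|Z\|^2)
\]
are non-increasing. For $0<w\le v$, apply Lemma \ref{smoothing} with variance
$v-w$ and average over $x\sim N_d(\theta,wI_d)$. This gives
$\E\{\|g(X)\|^2\mid V=v\}\le H(w)$, and hence the same bound with $m(v)$. Only
variances at most $v$ occur in (\ref{tilt}), so
$\E\{Qh(X)\mid V=v\}\ge\kappa(v)m(v)$. By {\bf (iii)},
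\begin{equation}\label{compare}
K\,\E\|g(X)\|^2\ \le\ \E\,\kappa(V)\;\E\,m(V)\ \le\ \E\,\kappa(V)m(V)\ \le\ M .
\end{equation}
Now bound the concave function $\rho$ by its tangent at $0$ in the first term of
(\ref{lossrho}), and by its tangent at $\|X-\theta\|^2$ in the second. With
(\ref{compare}) and Lemma \ref{weighted}, we get
\begin{align*}
\Delta(\theta)&\le\omega\rho'(0)\,a^2\,\E\|g(X)\|^2+(1-\omega)\,\E\,QD\\
&\le\frac{aM}{K}\left[a\,\{\omega\rho'(0)+(1-\omega)K\}-\frac{2(1-\omega)K^2}{J}\right],
\end{align*}
which is negative under (\ref{cutoff}). \qed

\begin{remark}
The idea of applying the covariance inequality to the weight $\rho'$, as in
(\ref{compare}), appears in Lemma 2.1 of Hobbad et al.\ (2021). They condition on
$\|X-\theta\|$ and obtain monotonicity from superharmonicity. Here $m$ is
monotone by definition.
\end{remark}

We turn to $d=3$. For $x\ne0$ and $v>0$, fact {\bf (iv)} and the index shift used
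in Lemma \ref{smoothing} give
\begin{equation}\label{gamma}
\E\,\frac{1}{\|x+\sqrt vZ\|^2}=\frac{1}{\|x\|^2}\,\gamma\Big(\frac{\|x\|^2}{2v}\Big),
\qquad \gamma(\mu)=\E\,\frac{2N}{2N-1}=1+\E\,\frac1{2N-1},
\end{equation}
where $N\sim\text{Poisson}(\mu)$. Clearly $\gamma\le2$, and $\gamma(\mu)\to1$ as
$\mu\to\infty$. Moreover $\gamma(1)>1$, since the terms $N=0$ and $N=1$ then
cancel in the last expectation. Thus
\[
C=\sup_{\mu>0}\gamma(\mu)\in(1,2];
\]
numerically, $C\approx1.285$. It also follows that the inverse moment in
(\ref{gamma}) is not decreasing in $v$, contrary to Lemma 3.4(a) of MS. Their
appendix takes $k/(d+2k-4)$ to be increasing in $k\ge1$, but for $d=3$ this
sequence is $1,\frac23,\frac35,\dots$. The theorem itself is affected.

\begin{theorem}\label{three}
Let $X$ follow (\ref{model}) with $d=3$, and consider loss (\ref{lossrho}) under
Assumption \ref{arho}.
\begin{enumerate}
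\item[{\bf (a)}] If $r$ is concave and satisfies (\ref{conditions}), in
particular if $r\equiv1$, then $\delta_{a,r}(X)$ dominates $X$ whenever
\begin{equation}\label{cutoff3}
0<a<\frac{2(1-\omega)K^2}{J\,\{C\,\omega\rho'(0)+(1-\omega)K\}} .
\end{equation}
\item[{\bf (b)}] Part {\bf (a)} becomes false if $C$ is replaced by any
$C'\in[1,C)$, even for $r\equiv1$ and $X\sim N_3(\theta,I_3)$. In particular
(take $C'=1$), Theorem 3.3(a) of MS fails for $d=3$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Using (\ref{gamma}) in (\ref{oneline}) gives Lemma
\ref{smoothing} with $C\,h(x)$ on the right. The proof of Theorem \ref{main} then
applies with $CM$ in place of $M$ in (\ref{compare}), which proves {\bf (a)}.
Part {\bf (b)} is proved in the Appendix. \qed

\section{Risk analysis for loss
$\ell\left(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\right)$}

For this loss, Lemma \ref{weighted} suffices. The reduction is that of MS, and we
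include it so that their Theorem 4.4 is also proved here in full.

\begin{assumption}\label{aell}
The function $\ell$ is non-negative, and $\ell'$ is positive and completely
monotone.
\end{assumption}

\begin{theorem}\label{ell}
Let $X$ follow (\ref{model}) with $d\ge3$, let $\ell$ satisfy Assumption
\ref{aell}, and let $r$ satisfy (\ref{conditions}). Take
$q(t)=\ell'((1-\omega)t)$ in (\ref{KJ}), and suppose that $K$ and $J$ are finite.
Then $\delta_{a(1-\omega),r}(X)$ dominates $X$ under loss (\ref{lossell})
whenever $0<a<2K/J$.
\end{theorem}

\noindent{\bf Proof.} At $\delta=X-a(1-\omega)g(X)$, the argument of $\ell$
expands to $(1-\omega)\|X-\theta\|^2+(1-\omega)^2D$. The tangent of $\ell$ at
$(1-\omega)\|X-\theta\|^2$ gives $\Delta(\theta)\le(1-\omega)^2\,\E\,QD$, which
is negative by Lemma \ref{weighted}. \qed

\begin{remark}
The ratio $J/K$ is the quantity $\E^*_{0,\omega}(\|X\|^{-2})$ of MS, so the
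cut-off point is theirs. Theorem \ref{ell} also shows that (\ref{cutoff}) remains
sufficient for $d=3$ when $\omega=0$ or $\rho(t)=t$.
\end{remark}

\section{Concluding remarks}

Beyond the classical bound of Lemma \ref{weighted}, dominance under
(\ref{lossrho}) needs only the comparison (\ref{compare}), and this follows from
one pointwise inequality. For concave $r$, that inequality is the single line
(\ref{oneline}). The proof uses no ordering of mixing laws, likelihood ratios or
spherical means, needs no second derivative of $r$, and does not treat
James-Stein estimators separately. The one added tool, the strong Markov
property, is needed only for the non-concave $r$ that the earlier proofs do not
reach.

For $d=3$, the constant $C$ is the best one valid for all $\rho$ and $\omega$,
although a larger cut-off point may hold for a given loss. We have not determined
whether Theorem \ref{three}(a) extends to non-concave $r$, a case outside the
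statement of MS.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{three}, part (b)}

Let $V\equiv1$ and $r\equiv1$, and fix $\theta\neq0$ with
$\gamma(\|\theta\|^2/2)>C'$. By (\ref{gamma}), $H(1)>C'/\|\theta\|^2$, while
$H(w)\to1/\|\theta\|^2$ as $w\to0$. We can therefore fix $w\in(0,1)$ with
$H(1)>C'H(w)$. Put $s=1/w-1$ and take the reflected normal loss
\[
\rho(t)=\frac2s\,\big(1-e^{-st/2}\big).
\]
Then $\rho'(0)=1$, and (\ref{tilt}) gives $W\equiv w$, $K=w^{3/2}<1$ and $J=K/w$.
Choose $b$ with
\[
2Kw\,\frac{H(w)}{H(1)}<b<\frac{2Kw}{C'} .
\]
For $\varepsilon\in(0,1)$, let $\omega=1-\varepsilon$ and $a=\varepsilon b$.
Since $C'\omega+(1-\omega)K\le C'$, this $a$ satisfies (\ref{cutoff3}) with $C'$
in place of $C$. The difference in risks is given by
\[
\frac{\Delta(\theta)}{\varepsilon^2}
=\omega\,\E\,\frac{\rho(\varepsilon^2b^2/\|X\|^2)}{\varepsilon^2}
+\E\,\frac{\rho(\|X-\theta-\varepsilon b\,g(X)\|^2)-\rho(\|X-\theta\|^2)}{\varepsilon}.
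\]
As $0\le\rho'\le1$, both integrands are bounded in absolute value by the
integrable variable $b^2/\|X\|^2+2b\|X-\theta\|/\|X\|$. Dominated convergence,
followed by (\ref{tilt}) and Stein's identity with $\operatorname{div}g=h$, gives
\[
\lim_{\varepsilon\to0}\frac{\Delta(\theta)}{\varepsilon^2}
=b^2H(1)-2b\,\E\,Q\,(X-\theta)^\top g(X)=b\,\{bH(1)-2KwH(w)\}>0 .
\]
Hence, for $\omega$ close to $1$, the James-Stein estimator has larger risk than
$X$ at $\theta$. \qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}

\item Brandwein, A.C. \& Strawderman, W.E. (1980). Minimax estimation of location
parameters for spherically symmetric distributions with concave loss.
\emph{Annals of Statistics}, 8, 279--284.

\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd edition. Wiley, New York.

\item Hobbad, L., Marchand, \'E. \& Ouassou, I. (2021). On shrinkage estimation
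of a spherically symmetric distribution for balanced loss functions.
arXiv:2102.13083.

\item Johnson, N.L. (1959). On an extension of the connexion between Poisson and
$\chi^2$ distributions. \emph{Biometrika}, 46, 352--363.

\item Kubokawa, T., Marchand, \'E. \& Strawderman, W.E. (2015). On improved
shrinkage estimators for concave loss. \emph{Statistics \& Probability Letters},
96, 241--246.

\item Marchand, \'E. \& Strawderman, W.E. (2019). On shrinkage estimation for
balanced loss functions. arXiv:1904.03171.

\item Stein, C. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Annals of Statistics}, 9, 1135--1151.

\item Strawderman, W.E. (1974). Minimax estimation of location parameters for
certain spherically symmetric distributions. \emph{Journal of Multivariate
Analysis}, 4, 255--264.

\item Zellner, A. (1994). Bayesian and non-Bayesian estimation using balanced
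loss functions. In \emph{Statistical Decision Theory and Related Topics V}
(S.S. Gupta \& J.O. Berger, eds.), 377--390. Springer, New York.

\end{list}

\end{document}
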